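# A Short Proof of Strong Convergence of an Inertial Self-Adaptive Method for the Split Feasibility and Fixed-Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Xu, Yao and Jiang proposed an inertial self-adaptive method for finding a solution of the split feasibility problem that is also a fixed point of a quasi-nonexpansive mapping $S$, where $I-S$ is demiclosed at zero. We give a short proof of their strong convergence theorem. It needs no preliminary boundedness argument, no lemma on real sequences and no case distinction. As printed, the theorem requires only $\rho_n\in(0,4)$ of the step-size parameters, and in that form it is false; the published proof tacitly uses $\liminf\rho_n(4-\rho_n)>0$. Keeping the other hypotheses, we prove the theorem under the weaker condition $\alpha_n=o(\rho_n(4-\rho_n))$, where $\alpha_n$ is the viscosity parameter. An example shows that $o$ cannot be replaced by $O$.

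**Keywords:** split feasibility problem; quasi-nonexpansive mapping; viscosity method; inertial method; self-adaptive step size

**MSC:** 47H09; 47H10; 47J25

## 1. Introduction

The split feasibility problem (SFP) goes back to Censor and Elfving [1]. Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be a nonzero bounded linear operator with adjoint $A^*$. The problem asks for a point of

$$\mathrm{SFP}(C,Q):=\{q\in C: Aq\in Q\}.\tag{1}$$

With

$$f(q):=\tfrac12\|(I-P_Q)Aq\|^2,\qquad \nabla f(q)=A^*(I-P_Q)Aq,$$

Byrne's CQ algorithm [2] reads $q_{n+1}=P_C(q_n-\tau_n\nabla f(q_n))$, where $0<\tau_n<2/\|A\|^2$. To avoid computing $\|A\|$, López et al. [3] took

$$\tau_n=\frac{\rho_nf(q_n)}{\|\nabla f(q_n)\|^2},\qquad 0<\rho_n<4,\qquad \inf_n\rho_n(4-\rho_n)>0.\tag{2}$$

In 2019, Qin and Wang [4] looked for a point of (1) that is also fixed by a nonexpansive mapping $S$. They used a contraction $g$ and the viscosity scheme

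$$\begin{cases}y_n=P_C\big((1-\delta_n)(q_n-\tau_n\nabla f(q_n))+\delta_nSq_n\big),\\ q_{n+1}=\alpha_ng(q_n)+\beta_nq_n+\gamma_ny_n.\end{cases}\tag{3}$$

In 2020, Kraikaew and Saejung [5] gave a simpler convergence proof for (3) under fewer conditions. In 2022, Wang, Xu, Yao and Jiang [6] allowed $S$ to be quasi-nonexpansive, with $I-S$ demiclosed at zero, and added an inertial term and a self-adaptive step size. Their Theorem 1 is the subject of this paper. Berinde [7] later studied a method of this kind for demicontractive mappings.

The proof in [6] first shows by induction that the iterates are bounded. It then derives two recursions for the squared distance to the limit and combines them by a lemma of He and Yang [8], which carries the convergence argument. The usual alternatives are the lemma of Saejung and Yotkaew [9], or Maingé's lemma [10] together with Xu's lemma [11]. General theorems for sequences of quasi-nonexpansive mappings, such as that of Aoyama and Kohsaka [12], belong to the same line of work.

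The arguments closest to ours are the following. Aoyama and Toyoda [13, Lemmas 2.10 and 3.3] treat the Halpern iteration for strongly nonexpansive sequences. They prove boundedness, then use Maingé's indices to show that the distance to the expected limit converges, and then make a second pass with Xu's lemma. Barros et al. [14, Lemma 3.1], in their study of the Halpern iteration in finite dimensions, show first that a lower limit vanishes and then exclude repeated crossings of a fixed level.

We keep Maingé's idea of examining only the steps at which the distance fails to decrease, and a fixed level as in [14], but we change the test. A step is examined when it ends above the level *and fails to shrink the distance by the factor $1-c\alpha_n$*, for a fixed $c>0$. At such steps one inequality, (12) below, gives boundedness, the vanishing of the residuals and the final contradiction. Hence there are only finitely many such steps, and convergence follows by multiplying the factors. The boundedness induction, the two squared recursions and the sequence lemmas all disappear.

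The statement in [6] needs one correction. It omits the last condition of (2), although its proof uses this condition to pass from [6, (24)] to [6, (27)]. Example 1 shows that the statement is false with $\rho_n\in(0,4)$ alone. We assume instead the weaker condition $(C_6)$ below, so that every case covered by the argument of [6] is included. Conditions comparing a vanishing parameter with $\alpha_n$ also occur, for resolvent parameters, in [15].

## 2. Preliminaries

Let $H$ be a real Hilbert space. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. For $T:H\to H$, write $\mathrm{Fix}(T)=\{x:Tx=x\}$. We say that:

(i) $T$ is a *$\kappa$-contraction*, where $0\le\kappa<1$, if $\|Tx-Ty\|\le\kappa\|x-y\|$ for all $x,y\in H$;

(ii) $T$ is *quasi-nonexpansive* if $\mathrm{Fix}(T)\ne\emptyset$ and $\|Tx-z\|\le\|x-z\|$ for all $x\in H$ and $z\in\mathrm{Fix}(T)$;

(iii) $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$ imply $Tz=z$.

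Only textbook facts are needed [16]. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and $P_Dx$ is the unique point of $D$ with

$$\langle x-P_Dx,\,z-P_Dx\rangle\le0\qquad\forall z\in D.\tag{4}$$

Expanding squares gives, for $x,y\in H$, $z\in D$ and $\delta\in[0,1]$,

$$\|P_Dx-z\|^2\le\|x-z\|^2-\|x-P_Dx\|^2,\tag{5}$$

$$\|(1-\delta)x+\delta y\|^2=(1-\delta)\|x\|^2+\delta\|y\|^2-\delta(1-\delta)\|x-y\|^2.\tag{6}$$

Bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and bounded linear operators preserve weak convergence.

If $T$ is quasi-nonexpansive, then $\mathrm{Fix}(T)=\bigcap_{x\in H}\{z:\|Tx-z\|\le\|x-z\|\}$; for the inclusion $\supset$, take $x=z$. Each set in this intersection is a closed half-space or $H$, so $\mathrm{Fix}(T)$ is closed and convex.

## 3. Main Results

**Theorem 1.** *Let $S:H_1\to H_1$ be quasi-nonexpansive with $I-S$ demiclosed at zero, let $g:H_1\to H_1$ be a $\kappa$-contraction, and assume that $\Omega:=\mathrm{Fix}(S)\cap\mathrm{SFP}(C,Q)\neq\emptyset$. Let $\mu\ge0$, $\epsilon_n\ge0$, $\alpha_n\in(0,1]$, $\beta_n,\gamma_n,\delta_n\in[0,1]$ and $\rho_n\in(0,4)$ satisfy:*

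$(C_1)$ $\limsup_{n\to\infty}\beta_n<1$;

$(C_2)$ $\lim_{n\to\infty}\epsilon_n/\alpha_n=0$;

$(C_3)$ $\lim_{n\to\infty}\alpha_n=0$, $\sum_{n=1}^\infty\alpha_n=\infty$;

$(C_4)$ $0<\liminf_{n\to\infty}\delta_n\le\limsup_{n\to\infty}\delta_n<1$;

$(C_5)$ $\alpha_n+\beta_n+\gamma_n=1$;

$(C_6)$ $\lim_{n\to\infty}\dfrac{\alpha_n}{\rho_n(4-\rho_n)}=0$, *which holds in particular if* $\liminf_{n\to\infty}\rho_n(4-\rho_n)>0$.

*Given $q_0,q_1\in H_1$, define for $n\geq1$*

$$\begin{cases}w_n=q_n+\mu_n(q_n-q_{n-1}),\\ y_n=P_C\big((1-\delta_n)(w_n-\tau_n\nabla f(w_n))+\delta_nSw_n\big),\\ q_{n+1}=\alpha_ng(q_n)+\beta_nw_n+\gamma_ny_n,\end{cases}\tag{7}$$

*where*

$$\mu_n=\begin{cases}\min\Big\{\mu,\dfrac{\epsilon_n}{\|q_n-q_{n-1}\|}\Big\},&q_n\ne q_{n-1},\\ \mu,&\text{otherwise},\end{cases}\qquad \tau_n=\begin{cases}\dfrac{\rho_nf(w_n)}{\|\nabla f(w_n)\|^2},&\nabla f(w_n)\ne0,\\ 0,&\text{otherwise}.\end{cases}$$

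*Then $\{q_n\}$ converges strongly to the unique $x^*\in\Omega$ such that*

$$\langle g(x^*)-x^*,\,z-x^*\rangle\le0\qquad\forall z\in\Omega.\tag{8}$$

The algorithm in [6] stops when $\nabla f(w_n)=0$. Ours continues with $\tau_n=0$, so the theorem covers every infinite sequence generated there.

**Proof.** The set $\Omega$ is closed and convex. By (4), a point of $\Omega$ satisfies (8) exactly when it is fixed by the contraction $P_\Omega g$, so $x^*$ exists and is unique. Put

$$a_n=\|q_n-x^*\|,\qquad d_n=\|w_n-x^*\|-\|y_n-x^*\|,\qquad h=g(x^*)-x^*,\qquad c=\frac{1-\kappa}2.$$

*Step 1: the passage from $w_n$ to $y_n$.* This is the standard descent estimate, as in [3] and [6, (12)]. Write

$$r_n=(I-P_Q)Aw_n,\qquad u_n=w_n-\tau_nA^*r_n,\qquad v_n=(1-\delta_n)u_n+\delta_nSw_n,$$

so that $y_n=P_Cv_n$. Since $Ax^*\in Q$, (4) gives

$$\langle A^*r_n,w_n-x^*\rangle=\|r_n\|^2+\langle r_n,P_QAw_n-Ax^*\rangle\ge\|r_n\|^2.$$

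In particular, $A^*r_n=0$ only if $r_n=0$. Let $t_n=\|r_n\|^2/(2\|A^*r_n\|)$, with $t_n=0$ if $r_n=0$. Then

$$\|u_n-w_n\|=\rho_nt_n,\qquad\|r_n\|\le2\|A\|t_n,\tag{9}$$

and

$$\|u_n-x^*\|^2\le\|w_n-x^*\|^2-2\tau_n\|r_n\|^2+\rho_n^2t_n^2=\|w_n-x^*\|^2-\rho_n(4-\rho_n)t_n^2.$$

Apply (5) to $y_n=P_Cv_n$ and (6) to $v_n-x^*$, and use $\|Sw_n-x^*\|\le\|w_n-x^*\|$. This yields

$$(1-\delta_n)\rho_n(4-\rho_n)t_n^2+\delta_n(1-\delta_n)\|Sw_n-u_n\|^2+\|y_n-v_n\|^2\le\|w_n-x^*\|^2-\|y_n-x^*\|^2.\tag{10}$$

Hence $d_n\ge0$, and the right side of (10) is at most $2d_n\|w_n-x^*\|$.

*Step 2: the key inequality.* Fix $\eta>0$ and let

$$J=\big\{n:\ a_{n+1}>\max\{\eta,\,(1-c\alpha_n)a_n\}\big\}.\tag{11}$$

For $n\in J$, take the inner product of

$$q_{n+1}-x^*=\alpha_nh+\alpha_n\big(g(q_n)-g(x^*)\big)+\beta_n(w_n-x^*)+\gamma_n(y_n-x^*)$$

with the unit vector $e_n=(q_{n+1}-x^*)/a_{n+1}$. Since $\|w_n-q_n\|\le\epsilon_n$, we get

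$$\begin{aligned}a_{n+1}&\le\alpha_n\langle h,e_n\rangle+\alpha_n\kappa a_n+(1-\alpha_n)\|w_n-x^*\|-\gamma_nd_n\\&\le\alpha_n\langle h,e_n\rangle+(1-2c\alpha_n)a_n+\epsilon_n-\gamma_nd_n.\end{aligned}$$

By (11), $(1-2c\alpha_n)a_n\le(1-c\alpha_n)^2a_n\le(1-c\alpha_n)a_{n+1}$. Substituting this and dividing by $\alpha_n$ gives

$$c\,a_{n+1}+\frac{\gamma_nd_n}{\alpha_n}\le\langle h,e_n\rangle+\frac{\epsilon_n}{\alpha_n}\qquad\forall n\in J.\tag{12}$$

*Step 3: $J$ is finite.* Suppose not. All bounds and limits in this step are taken along $J$.

The right side of (12) is bounded by $(C_2)$. So $a_{n+1}$ is bounded, and so is $a_n\le2a_{n+1}$, and with it $w_n$ and $g(q_n)$. Since $\liminf\gamma_n>0$ by $(C_1)$, $(C_3)$ and $(C_5)$, inequality (12) also gives $d_n=O(\alpha_n)$. Thus the left side of (10) is $O(\alpha_n)$, and $(C_3)$, $(C_4)$, $(C_6)$ imply

$$t_n\to0,\qquad Sw_n-u_n\to0,\qquad y_n-v_n\to0.$$

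By (9), $r_n\to0$ and $u_n-w_n\to0$. It follows in turn that $Sw_n-w_n$, $v_n-w_n$, $y_n-w_n$ and

$$q_{n+1}-w_n=\alpha_n(g(q_n)-w_n)+\gamma_n(y_n-w_n)$$

tend to zero.

Pass to a subsequence with $w_n\rightharpoonup z$. Then $Sz=z$ by demiclosedness, $z\in C$ because $y_n\rightharpoonup z$, and $Az\in Q$ because $P_QAw_n=Aw_n-r_n\rightharpoonup Az$. So $z\in\Omega$. Multiplying (12) by $a_{n+1}$ and using $q_{n+1}\rightharpoonup z$ and (8), we reach the contradiction

$$0<c\eta^2\le\langle h,q_{n+1}-x^*\rangle+\frac{\epsilon_n}{\alpha_n}a_{n+1}\longrightarrow\langle h,z-x^*\rangle\le0.$$

*Step 4: convergence.* By Step 3, there is $N$ such that $a_{n+1}\le\max\{\eta,(1-c\alpha_n)a_n\}$ for all $n\ge N$. Iterating gives

$$a_{n+1}\le\max\Big\{\eta,\ a_N\prod_{k=N}^n(1-c\alpha_k)\Big\}.$$

The product tends to zero because $\sum\alpha_k=\infty$. Hence $\limsup a_n\le\eta$ for every $\eta>0$, that is, $q_n\to x^*$. □

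## 4. Numerical Examples

Two examples, both computed exactly, show the role of $(C_6)$. In both, take

$$H_1=H_2=C=\mathbb R,\quad Q=\{0\},\quad A=S=I,\quad\mu=\beta_n=0,\quad\gamma_n=1-\alpha_n,\quad\delta_n=\tfrac12,\quad\epsilon_n=\alpha_n^2,$$

and $q_0=q_1=1$. Then $\Omega=\{0\}$, $f(q)=q^2/2$, and (7) becomes

$$q_{n+1}=\alpha_ng(q_n)+(1-\alpha_n)\Big(1-\frac{\rho_n}4\Big)q_n.\tag{13}$$

**Example 1.** Fix $\lambda>0$ and let

$$g\equiv\lambda+1,\qquad\alpha_n=\frac1{n+\lambda+1},\qquad\rho_n=\frac{4\lambda}{n+\lambda}\in(0,4).$$

Conditions $(C_1)$–$(C_5)$ hold, and (13) reads $q_{n+1}=(\lambda+1+nq_n)/(n+\lambda+1)$. Thus $q_n=1$ for all $n$. The gradient $\nabla f(w_n)=1$ never vanishes, and $\{q_n\}$ does not converge to $x^*=0$. So [6, Theorem 1] is false as printed. Moreover,

$$\frac{\alpha_n}{\rho_n(4-\rho_n)}\to\frac1{16\lambda},$$

so the limit $0$ in $(C_6)$ cannot be replaced by any positive number.

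**Example 2.** Let

$$g\equiv1,\qquad\alpha_n=\frac1{n+1},\qquad\rho_n=4\Big(1-\frac{\sqrt{n+1}-1}{\sqrt n}\Big)\in(0,4).$$

Here $\rho_n\sim4/\sqrt n$, so the last condition of (2) fails, while $(C_1)$–$(C_6)$ hold. Induction in (13) gives $q_n=1/\sqrt n\to0$, in agreement with Theorem 1.

## 5. Conclusions

We have proved the strong convergence theorem of [6] directly from elementary Hilbert space facts, after supplying the step-size hypothesis that its statement lacks. Apart from the usual descent estimate, the proof consists of inequality (12), which is needed only at the steps where the distance to the limit stays above a fixed level and does not contract. The added hypothesis $(C_6)$ is weaker than the one used implicitly in [6], and Example 1 shows that it cannot be dropped.
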